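\documentclass{article}

\usepackage{fullpage,times,parskip}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\oV}{\overline{V}}
\newcommand{\oL}{\overline{\Lambda}}
\newcommand{\Unif}{\mathrm{Unif}}
\newcommand{\AVLPR}{\textsf{AVLPR}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
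\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{\textbf{Breaking the Curse of Multiagency with Linear Function Approximation: A Short Proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Liu, Bai and Jin showed that $m$ decentralized players can learn an $\eps$-approximate Coarse Correlated Equilibrium (CCE) of a Markov Game in $\tO(d^4H^6m^2A^5/\eps^2)$ episodes. Here each player has $A$ actions and her own $d$-dimensional features, and $H$ is the horizon. The state space may be infinite, and completeness is assumed only for linear argmax policies.

This paper gives a short, self-contained proof of that theorem. It rests on two ideas. First, we concentrate the \emph{potential} of Follow-the-Perturbed-Leader instead of its policies, so that one inequality gives both optimism and low regret at every state. Second, a player \emph{objects} when she earns less than her optimistic value, and each policy that draws an objection doubles a product of determinants. The algorithm remains decentralized, runs in polynomial time, and outputs a Markov policy. As a by-product, $A^5$ improves to $A^2$.
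\end{abstract}

\section{Introduction}

In Multi-Agent Reinforcement Learning (MARL), the number of joint actions is exponential in the number of players. An algorithm whose cost inherits this growth suffers from the \emph{curse of multiagency}. A natural remedy is to let each player model only the value of her own actions, averaged over the actions of the others. When the state space is large, she must also use function approximation, and the function she approximates keeps changing as the others learn.

\citet{wang2023} handled both difficulties with their algorithm template \AVLPR{} (Accelerated V-Learning with Policy Replay). Their main result, Theorem~5 of that paper, states that under decentralized linear function approximation an instantiation of \AVLPR{} finds an $\eps$-CCE in $\tO(d^4H^6m^2A^5/\eps^2)$ episodes. The proof is long, mostly because it needs a regret bound that holds with high probability at \emph{all} states simultaneously, although each round supplies one sample at one state. Later work in the same online setting has added further machinery \citep{dai2024}. We therefore ask:
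\begin{center}
\textbf{Is there a short and elementary proof of the $\tO(\eps^{-2})$ guarantee\\ for decentralized linear function approximation?}
\end{center}
We give such a proof, under the same assumption and with a better bound (Theorem~\ref{thm:main}). It has two parts.

\begin{itemize}[leftmargin=1.5em,topsep=0pt,itemsep=0pt]
\item \textbf{One step of the game.} The smoothed potential of Follow-the-Perturbed-Leader (FTPL) is an average of maxima of linear functions. It is therefore Lipschitz in the features of a state, and its increments concentrate uniformly over states. Applied to one action, this gives optimism. Applied to all actions, it gives the regret bound (Proposition~\ref{prop:stage}).

\item \textbf{Exploration.} Each player compares her return with her optimistic value. If nobody objects, the policy is an $\eps$-CCE. Otherwise an objecting player is the one who explores whenever that policy is replayed. A determinant argument bounds the number of policies that draw an objection.
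\end{itemize}

The only results we quote are the inequalities of Hoeffding and Pinsker, the covering number of a Euclidean ball, and the Bellman equations.

\subsection{Related work}

\paragraph{Decentralized MARL}
For tabular Markov Games, V-Learning finds non-Markov CCEs without the curse of multiagency \citep{jin2021,song2021,mao2022}. \citet{daskalakis2022} obtained Markov CCEs by learning one step at a time from a policy cover.

\paragraph{MARL with function approximation}
Concurrently with \citet{wang2023}, \citet{cui2023} used policy replay to obtain a rate of $\tO(\eps^{-4})$ with no polynomial dependence on $A$. \citet{dai2024} extended \AVLPR{} with data-dependent gap estimates and action-dependent bonuses, and obtained $\tO(m^4d^5H^6\log|\cS|/\eps^2)$. Both papers assume completeness for the policies that their own algorithms generate. \citet{fan2024} obtained sharper bounds given a simulator that can return to visited states. \citet{gai2026} studied robust games, assuming linearity under all policies. None of these results implies the theorem considered here, and the original proof is the only one we know of.

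\paragraph{Origins of the techniques}
From \citet{wang2023} we take policy replay with backward stage-wise learning, the use of FTPL in feature space to stay within mixtures of linear argmax policies, and the covering of states by their $A$ feature vectors. We also take their one-sample estimator, which comes from adversarial linear bandits \citep{neu2020}. The view of FTPL \citep{kalai2005} through a smoothed potential is due to \citet{abernethy2014}, and the bounds in Lemma~\ref{lem:smooth} are standard \citep{duchi2012}. Testing a predicted value against observed returns, and exploring if the test fails, follows \citet{jiang2017}. Counting determinant doublings follows \citet{abbasi2011}. Giving each player her own exploration policies is analogous to the per-player core sets of \citet{fan2024}.

\paragraph{Comparison with the original proof}
The proof of \citet{wang2023} occupies their Appendices C, E and F. It establishes a meta-theorem with four conditions and then verifies each of them, using seven concentration lemmas and a quoted regret bound for FTPL. Our proof uses one concentration lemma twice, together with Hoeffding's inequality. Four parts of the original argument are no longer needed.
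(1)~\emph{Splitting the regret} into three terms, two of which are split again. We bound a single telescoping sum.
(2)~\emph{Continuity of the FTPL policy} in the state, proved there by clustering the actions and bounding the probability of near-ties. We never compare the policy at two states.
(3)~\emph{A separate regression} for the values. We read the optimistic value off the last FTPL iterate.
(4)~\emph{A data-dependent switching rule}, with the proof that bonuses are stable between switches. We update on a fixed schedule.
We do not treat their separate results on tabular games and on policy-class-restricted CCEs.

\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|x\|_N=\sqrt{x^\top Nx}$, and $\Ball$ for the unit ball of $\R^d$. Throughout, $Z\sim\mathcal N(0,I_d)$ is independent of everything else, and all maps are measurable.

\paragraph{Markov Games}
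A Markov Game has $m$ players, horizon $H$, an arbitrary state space $\cS$, and finite action sets $\cA_i$. Let $A=\max\{2,\max_i|\cA_i|\}$. Every episode starts at $s_1$. At step $h$ the players choose a joint action $\ba_h=(a_{i,h})_{i\in[m]}$, player $i$ earns $r_{i,h}(s_h,\ba_h)\in[0,1]$, and the next state is $s_{h+1}\sim\P_h(\cdot|s_h,\ba_h)$. Rewards and transitions are unknown and can be sampled only by playing episodes.

A Markov joint policy $\pi$ specifies a distribution $\pi_h(\cdot|s)$ over joint actions, possibly correlated, for each $(s,h)$. Its marginal on the players other than $i$ is $\pi_{-i}$. We write $[\P_hV](s,\ba)=\E_{s'\sim\P_h(\cdot|s,\ba)}V(s')$ and $\D_{\pi_h}[Q](s)=\E_{\ba\sim\pi_h(\cdot|s)}Q(s,\ba)$. In $\D_{a\times\pi_{-i,h}}$, player $i$ takes action $a$ and the others follow $\pi_{-i,h}$.

\paragraph{Coarse Correlated Equilibrium}
The value of $\pi$ to player $i$, and her best-response value against $\pi_{-i}$, vanish at step $H+1$ and satisfy the Bellman equations
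\begin{equation}\label{eq:bellman}
V^{\pi}_{i,h}=\D_{\pi_h}\big[r_{i,h}+\P_hV^\pi_{i,h+1}\big],\qquad
V^{\dagger,\pi_{-i}}_{i,h}=\max_{a\in\cA_i}\D_{a\times\pi_{-i,h}}\big[r_{i,h}+\P_hV^{\dagger,\pi_{-i}}_{i,h+1}\big].
\end{equation}
We call $\pi$ a \emph{Markov $\eps$-CCE} if $V^{\dagger,\pi_{-i}}_{i,1}(s_1)-V^\pi_{i,1}(s_1)\le\eps$ for every $i\in[m]$.

\subsection{Decentralized linear function approximation}

Player $i$ knows a feature map $\phi_i:\cS\times\cA_i\to\Ball$. Her \emph{linear argmax policy} with parameter $w\in\R^d$ is $s\mapsto\argmax_a\ip{\phi_i(s,a)}{w}$, with ties broken by a fixed rule. Our only assumption is Assumption~4 of \citet{wang2023}, applied to functions of the state alone.

\begin{assumption}[$\Pi^{\rm lin}$-completeness]\label{asp}
Let $(i,h)\in[m]\times[H]$ and $V:\cS\to[0,H]$, and let $\mu_{-i}$ be a product of linear argmax policies of the other players. Then there is $\theta\in\R^d$ with $\|\theta\|\le H\sqrt d$ such that
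\[
\D_{a\times\mu_{-i}}[r_{i,h}+\P_hV](s)=\ip{\phi_i(s,a)}{\theta}\qquad\text{for all }(s,a)\in\cS\times\cA_i .
\]
\end{assumption}

By averaging $\theta$, the same conclusion holds when the other players draw their parameters $w$ from distributions that do not depend on the state.

\section{Policy replay with objections: algorithm and guarantee}\label{sec:main}

Given $\eps\in(0,H]$ and $\delta\in(0,1)$, set $\iota=C\log\big(mdH^2A/(\eps\delta)\big)$ and
\begin{equation}\label{eq:params}
\lambda=64\,dA\iota,\qquad \beta=H\sqrt{d\lambda},\qquad n=\lceil 1600\,AH\beta^2/\eps^2\rceil,\qquad T=\lceil 200\,mdH\iota\rceil .
\end{equation}
We take the absolute constant $C$ so large that
\begin{equation}\label{eq:iota}
e^{\iota}\ge 3mHnT/\delta .
\end{equation}
This is possible because the right side is bounded by a fixed polynomial in $\iota$ and $mdH^2A/(\eps\delta)\ge2$. Note that $\iota\ge2$, $n\ge\lambda$ and $\beta\ge3dH$.

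\begin{algorithm}[t]
\small
\caption{\AVLPR{} with objections}\label{alg:main}
\begin{algorithmic}[1]
\STATE Let $\pi^1$ play uniformly at random, and set $\oV^1_{i,1}(s_1)\gets H$ for all $i$.
\FOR{$t=1,\dots,T$}
\STATE Play $\pi^t$ for $n$ episodes. Player $i$ \emph{objects} if her average return is below $\oV^t_{i,1}(s_1)-\eps/2$.
\STATE Let the \emph{owner} $o_t$ of $\pi^t$ be the objecting player of least index, or player $1$ if nobody objects.
\STATE Set $\oV^{t+1}_{i,H+1}\gets0$ for all $i$.
\FOR{$h=H,\dots,1$}
\STATE $\big(\pi^{t+1}_h,\{\oV^{t+1}_{i,h}\}_i\big)\gets\textsc{Stage}_h\big(\{(\pi^\tau,o_\tau)\}_{\tau\le t},\{\oV^{t+1}_{i,h+1}\}_i,\,nt\big)$.
\ENDFOR
\ENDFOR
\ENSURE $\pi^{\rm out}=\pi^t$ with $t\sim\Unif([T])$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\small
\caption{$\textsc{Stage}_h\big(\{(\pi^\tau,o_\tau)\}_{\tau\le t},\{\oV_{i,h+1}\}_i,K\big)$, run by all players $i$ in parallel}\label{alg:stage}
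\begin{algorithmic}[1]
\STATE Run $K$ replay episodes with $\mu$ uniform, and set $\Lambda_i\gets\lambda I+\sum x_ix_i^\top$, summing over these episodes.\label{line:gram}
\STATE Let $\psi_i=\Lambda_i^{-1/2}\phi_i$, \ $b_i(s)=\max_a\|\psi_i(s,a)\|$, \ and $W_i^0=0$.
\FOR{$k=1,\dots,K$}
\STATE Let $\mu^k_i(\cdot|s)$ be the law of $\argmax_a\ip{\psi_i(s,a)}{W_i^{k-1}+HZ}$, and let $\mu^k=\mu_1^k\times\dots\times\mu_m^k$.
\STATE Run one replay episode with $\mu^k$, and set $W_i^k\gets W_i^{k-1}+\Lambda_i^{-1/2}x_iy_i$.
\ENDFOR
\ENSURE $\pi_h=\frac1K\sum_{k}\mu^k$, and $\oV_{i,h}(s)=\max_a\ip{\psi_i(s,a)}{W_i^K}+3\beta b_i(s)$ clipped to $[0,H-h+1]$.
\end{algorithmic}
\end{algorithm}

\paragraph{Algorithm}
Algorithm~\ref{alg:main} keeps a list of past policies, each labeled with one player, its owner. It builds the next policy backward in $h$, calling Algorithm~\ref{alg:stage} at each step. That subroutine collects all its data from \emph{replay episodes}. Given a product policy $\mu$ for step $h$, a replay episode draws $\tau\sim\Unif([t])$ and follows $\pi^\tau$ for $h-1$ steps. At step $h$ the owner $o_\tau$ acts uniformly at random, and every other player $j$ independently follows $\mu_j$. The remaining steps are arbitrary. Each player $i$ records
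\[
x_i=\mathbf 1\{i=o_\tau\}\,\phi_i(s_h,a_{i,h})\in\Ball,\qquad y_i=r_{i,h}(s_h,\ba_h)+\oV_{i,h+1}(s_{h+1})\in[0,H].
\]

\paragraph{Main result}
The following theorem gives the guarantee of \citet[Theorem~5]{wang2023}, with $A^2$ in place of $A^5$.

\begin{theorem}[Decentralized linear function approximation]\label{thm:main}
Suppose Assumption~\ref{asp} holds. Algorithm~\ref{alg:main} plays $\cO(d^4H^6m^2A^2\iota^3/\eps^2)$ episodes, and with probability at least $1-\delta$:
\begin{enumerate}[label=(\alph*),topsep=0pt,itemsep=0pt]
\item each of $\pi^1,\dots,\pi^T$ that draws no objection is a Markov $\eps$-CCE;
\item at most $T/100$ of these policies draw an objection.
\end{enumerate}
On this event, $\pi^{\rm out}$ is a Markov $\eps$-CCE with probability at least $0.99$.
\end{theorem}

One may instead return the first policy that draws no objection, which succeeds with probability at least $1-\delta$.

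\paragraph{Overview of techniques}
The coverage that player $i$ receives from the policies she owns is measured by
\[
\Sigma^\tau_{i,h}=\E_{s_h\sim\pi^\tau,\,a\sim\Unif(\cA_i)}\big[\phi_i(s_h,a)\phi_i(s_h,a)^\top\big],\qquad
\oL^t_{i,h}=\lambda I+n\sum_{\tau\le t:\ o_\tau=i}\Sigma^\tau_{i,h}.
\]
Let $G^t_{i,h}(s)=\max_a\|\phi_i(s,a)\|_{(\oL^t_{i,h})^{-1}}$. The next proposition is all that we need from Algorithm~\ref{alg:stage}.

\begin{proposition}[Guarantee for one step]\label{prop:stage}
Suppose Assumption~\ref{asp} holds. Fix $(t,i,h)$, and condition on everything before the call to $\textsc{Stage}_h$ in iteration $t$. With probability at least $1-2e^{-\iota}$, its output satisfies, for all $s\in\cS$,
\[
\max_{a}\D_{a\times\pi_{-i,h}}\big[r_{i,h}+\P_h\oV_{i,h+1}\big](s)\ \le\ \oV_{i,h}(s)\ \le\ \D_{\pi_h}\big[r_{i,h}+\P_h\oV_{i,h+1}\big](s)+10\beta\,G^t_{i,h}(s).
\]
\end{proposition}

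By the left inequality, a player who nearly earns her optimistic value has little to gain from deviating. By the right inequality, a player who earns much less must be visiting states where $G$ is large. Making her the owner then doubles $\prod_h\det\oL_{i,h}$, which can happen only $\tO(dH)$ times per player (Appendix~\ref{app:main}).

To prove the proposition, we follow the potential $F_U(w)=\E\max_a\ip{u_a}{w+HZ}$ along the iterates $W_i^k$, for all families $U=(u_a)$ of at most $A$ vectors at once. Taking $U$ to be a single vector $\psi_i(s,a)$ gives the left inequality. Taking $U=(\psi_i(s,a))_{a\in\cA_i}$ gives the right one (Appendix~\ref{app:stage}).

\subsection{Relation to the \AVLPR{} template}

\AVLPR{} plays its current policy until a trigger fires. It then relearns the policy backward in $h$, rolling in with the uniform mixture of past policies, with $K$ equal to the number of on-policy episodes so far. Finally it outputs a uniformly sampled iterate. The template leaves four components open, and Algorithm~\ref{alg:main} fills them in as follows.
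\begin{itemize}[leftmargin=1.5em,topsep=0pt,itemsep=0pt]
\item The trigger statistic is the buffer size divided by $n$, so it fires every $n$ episodes.
\item The exploration set contains one policy, the replay episode.
\item The no-regret routine is FTPL with Gaussian noise.
\item The value routine is the formula that ends Algorithm~\ref{alg:stage}. It needs no further samples.
\end{itemize}
There are two bookkeeping differences from the template as printed. We store an owner with each past policy, which the exploration rule reads, and we omit the replay after the very first episode.

\subsection{Decentralized execution}

Each player uses only the states and her own features, actions and rewards. As in \citet{wang2023}, the players share random bits. These select $\tau$ in each replay episode, and a fresh index $k$ whenever a mixture $\pi_h$ is executed. The only communication is one bit per player in each of the $T=\tO(mdH)$ iterations, announcing whether she objects. This matches the $\tO(mdH)$ rounds of communication in their linear instantiation. Sampling an action, or evaluating $\oV_{i,h}$ at a visited state, takes at most one Gaussian draw and $\cO(A)$ matrix-vector products. The running time is therefore polynomial.

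\section{Conclusion}

The $\tO(\eps^{-2})$ guarantee for decentralized linear function approximation follows from uniform concentration of the FTPL potential and a count of objections. One factor of $A$ in our bound comes from uniform exploration, and the other from the net over $A$ feature vectors. It would be interesting to know whether an equally short argument can remove both, without a dependence on $|\cS|$ or a higher power of $m$.

\appendix

\section{Technical tools}

The distance between two families of vectors $U=(u_a)$ and $U'=(u'_a)$ is $\max_a\|u_a-u_a'\|$.

\subsection{Concentration}

The first lemma combines the exponential supermartingale of \citet{freedman1975} with a net. For a sequence of observations, $\E_k$ denotes integration over the $k$-th observation given the earlier ones.

\begin{lemma}[Uniform Freedman inequality]\label{lem:conc}
Let $K\le nT$. For $k\in[K]$ and $U\in\Ball^A$, let $D_k(U)\in[-1,1]$ be a function of the first $k$ observations that is $K$-Lipschitz in $U$. With probability at least $1-e^{-\iota}$, for all $U\in\Ball^A$,
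\[
\Big|\sum_{k=1}^K\big(D_k(U)-\E_kD_k(U)\big)\Big|\le\sum_{k=1}^K\E_k\big[D_k(U)^2\big]+\frac{\lambda}{16}.
\]
\end{lemma}

\begin{proof}
Fix $U$. Since $e^x\le1+x+x^2$ on $[-1,1]$, we have $\E_ke^{\pm D_k}\le\exp(\pm\E_kD_k+\E_k[D_k^2])$. Hence $\exp\big(\pm\sum_k(D_k-\E_kD_k)-\sum_k\E_k[D_k^2]\big)$ has mean at most $1$. By Markov's inequality, the claimed bound with $\lambda/16-1$ in place of $\lambda/16$ fails at $U$ with probability at most $2e^{1-4dA\iota}$.

The ball $\Ball$ has a $\rho$-net of size at most $(1+2/\rho)^d$ \citep[Corollary~4.2.13]{vershynin2018}. So $\Ball^A$ has a $1/(4K^2)$-net of size at most $(3K)^{2dA}\le e^{2dA\iota}$, by \eqref{eq:iota}. The probability of a failure somewhere on this net is at most $2e^{1-2dA\iota}\le e^{-\iota}$. Moving $U$ to a nearest net point changes each $D_k$ by at most $1/(4K)$, and so changes each side of the inequality by at most $1/2$.
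\end{proof}

\subsection{Gaussian smoothing}

For a finite family $U=(u_a)$ in $\R^d$, let $a(v)=\argmax_a\ip{u_a}{v}$, with ties broken by a fixed rule. Define
\[
F_U(w)=\E\max_a\ip{u_a}{w+HZ},\qquad g_U(w)=\E\,u_{a(w+HZ)},
\]
where the expectations are over $Z$.

\begin{lemma}[Smoothed potential]\label{lem:smooth}
Let $b=\max_a\|u_a\|$. For all $w,z\in\R^d$:
\begin{enumerate}[label=(\alph*),topsep=0pt,itemsep=0pt]
\item $F_U(w)\ge\max_a\ip{u_a}{w}$ and $F_U(0)\le bH\sqrt d$;
\item $F_U(w)$ is $b$-Lipschitz in $w$ and $(\|w\|+H\sqrt d)$-Lipschitz in $U$;
\item $F_U(w+z)-F_U(w)\le\ip{g_U(w)}{z}+b\|z\|^2/H$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (a) and (b) follow from Jensen's inequality, Cauchy--Schwarz and $\E\|Z\|\le\sqrt d$. For (c), lower bound the maximum in $F_U(w)$ by its value at the index $a(w+z+HZ)$. This gives $F_U(w+z)-F_U(w)\le\ip{g_U(w+z)}{z}$. Now $g_U(w+z)$ and $g_U(w)$ are the means of the same function $v\mapsto u_{a(v)}$, of norm at most $b$, under $\mathcal N(w+z,H^2I)$ and $\mathcal N(w,H^2I)$. By Pinsker's inequality, these laws are within total variation distance $\sqrt{\mathrm{KL}/2}=\|z\|/(2H)$. Hence $\|g_U(w+z)-g_U(w)\|\le b\|z\|/H$.
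\end{proof}

\section{Proofs for Section~\ref{sec:main}}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Iteration $t$ plays $n+2Hnt$ episodes. By \eqref{eq:params}, the total is at most $3HnT^2=\cO(d^4H^6m^2A^2\iota^3/\eps^2)$.

By Hoeffding's inequality, the average return of player $i$ in iteration $t$ is within $\eps/4$ of $V^{\pi^t}_{i,1}(s_1)$, except with probability $2\exp(-n\eps^2/(8H^2))\le e^{-\iota}$. We work on the event that this and Proposition~\ref{prop:stage} hold for all $(t,i,h)$. Its probability is at least $1-3mHTe^{-\iota}\ge1-\delta$. Backward induction on $h$, using the proposition and \eqref{eq:bellman}, gives for $t\ge2$
\begin{equation}\label{eq:sandwich}
V^{\dagger,\pi^t_{-i}}_{i,1}(s_1)\ \le\ \oV^t_{i,1}(s_1)\ \le\ V^{\pi^t}_{i,1}(s_1)+10\beta\sum_{h=1}^H\E_{\pi^t}\big[G^{t-1}_{i,h}(s_h)\big].
\end{equation}
The left inequality also holds for $t=1$, since $\oV^1_{i,1}(s_1)=H$.

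\paragraph{Part (a)}
If nobody objects to $\pi^t$, then $V^{\pi^t}_{i,1}(s_1)\ge\oV^t_{i,1}(s_1)-3\eps/4$ for all $i$. By the left inequality in \eqref{eq:sandwich}, $\pi^t$ is a Markov $\eps$-CCE.

\paragraph{Part (b)}
Suppose that $\pi^t$ draws an objection, where $t\ge2$, and let $i=o_t$. Then $\oV^t_{i,1}(s_1)-V^{\pi^t}_{i,1}(s_1)\ge\eps/4$. Put $q_h=\tr\big((\oL^{t-1}_{i,h})^{-1}\Sigma^t_{i,h}\big)$. Bounding the maximum over actions by the sum gives $\E_{\pi^t}[G^{t-1}_{i,h}(s_h)^2]\le Aq_h$. By \eqref{eq:sandwich} and Cauchy--Schwarz,
\[
\frac\eps4\le10\beta\sqrt{HA\sum\nolimits_hq_h},\qquad\text{so}\qquad n\sum_hq_h\ge1
\]
by the choice of $n$. Now $\oL^t_{i,h}=\oL^{t-1}_{i,h}+n\Sigma^t_{i,h}$, and $\det(I+N)\ge1+\tr N$ for $N\succeq0$. Therefore
\[
\prod_h\frac{\det\oL^t_{i,h}}{\det\oL^{t-1}_{i,h}}\ \ge\ \prod_h(1+nq_h)\ \ge\ 2 .
\]
Thus $\prod_{j\in[m],\,h\in[H]}\det(\oL^t_{j,h}/\lambda)$ at least doubles at every $t\ge2$ with an objection. This product is nondecreasing in $t$ and lies between $1$ and $(1+nT)^{mdH}\le e^{mdH\iota}$. So at most $1+mdH\iota/\log2\le2mdH\iota\le T/100$ policies draw an objection. \qed

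\subsection{Proof of Proposition~\ref{prop:stage}}\label{app:stage}

We drop the player index from $\phi,\psi,b,\Lambda,x,y,W$, and write $\oL=\oL^t_{i,h}$ and $M=\oL-\lambda I$. In every replay episode of this call, the vector $x$ has the same law, whatever $\mu$ and the earlier episodes are. Since $K=nt$, this law satisfies $\E[xx^\top]=M/K$.

\paragraph{Step 1: The covariance estimate}
Let $x_k$ be the vector recorded in the $k$-th episode of Line~\ref{line:gram}. Apply Lemma~\ref{lem:conc} to the $2$-Lipschitz functions $D_k(U)=\ip{u}{x_k}\ip{v}{x_k}$, where $u$ and $v$ are the first two entries of $U$. Here $\sum_k\E_k[D_k^2]\le u^\top Mu$. So with probability at least $1-e^{-\iota}$,
\[
|u^\top(\Lambda-\oL)v|\le u^\top\oL u+\lambda/16\qquad\text{for all }u,v\in\Ball .
\]
Taking $u=\frac{\sqrt\lambda}{4}\,\oL^{-1/2}u'$ with $\|u'\|=1$ gives $\|\oL^{-1/2}(\Lambda-\oL)\|\le\sqrt\lambda/2$. In particular $\|\oL^{-1/2}(\Lambda-\oL)\oL^{-1/2}\|\le1/2$. Since $M-\Lambda=(\oL-\Lambda)-\lambda I$, it follows that
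\begin{equation}\label{eq:cov}
\oL\preceq2\Lambda,\qquad \|\Lambda^{-1/2}(M-\Lambda)\|\le\sqrt2\cdot\frac{\sqrt\lambda}{2}+\sqrt\lambda\le2\sqrt\lambda .
\end{equation}
From now on we condition on the episodes of Line~\ref{line:gram} and assume \eqref{eq:cov}. The index $k$ and the expectation $\E_k$ now refer to the rounds of the loop.

\paragraph{Step 2: Moments of one update}
Let $z_k=W^k-W^{k-1}=\Lambda^{-1/2}x_ky_k$. Since $y_k\in[0,H]$ and $M\preceq2\Lambda$,
\begin{equation}\label{eq:moments}
\|z_k\|\le H/\sqrt\lambda,\qquad \sum_k\E_k\|z_k\|^2\le H^2\tr(\Lambda^{-1}M)\le2dH^2 .
\end{equation}
Let $Q_k(s,a)=\D_{a\times\mu^k_{-i}}[r_{i,h}+\P_h\oV_{i,h+1}](s)$. Under $\mu^k_j$, player $j$ follows the linear argmax policy with the random parameter $\Lambda_j^{-1/2}(W_j^{k-1}+HZ)$, whose law does not depend on the state. By Assumption~\ref{asp}, $Q_k=\ip{\phi}{\theta_k}$ for some $\theta_k$ that is determined before round $k$ and has norm at most $H\sqrt d$.

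Whenever $x_k\ne0$, player $i$ is the owner, so all other players follow $\mu^k_{-i}$. Hence $\E_k[x_ky_k]=\E_k[x_kx_k^\top]\theta_k=M\theta_k/K$. By \eqref{eq:cov}, for all $(s,a)$,
\begin{equation}\label{eq:bias}
\Big|\ip{\psi(s,a)}{\E_kz_k}-\frac{Q_k(s,a)}K\Big|=\frac1K\big|\psi(s,a)^\top\Lambda^{-1/2}(M-\Lambda)\theta_k\big|\le\frac{2\beta\,b(s)}{K}.
\end{equation}

\paragraph{Step 3: Concentration of the potential}
For $U\in\Ball^A$, let $\Delta_k(U)=F_U(W^k)-F_U(W^{k-1})$ and $D_k(U)=\frac{\lambda}{4\beta}\Delta_k(U)$. By Lemma~\ref{lem:smooth}(b) and \eqref{eq:moments}, we have $|\Delta_k|\le\|z_k\|$, so $|D_k|\le1/(4\sqrt d)$. By the same two facts, $D_k$ is Lipschitz in $U$ with constant
\[
\frac{\lambda}{4\beta}\cdot2\Big(\frac{KH}{\sqrt\lambda}+H\sqrt d\Big)=\frac{K}{2\sqrt d}+\frac{\sqrt\lambda}2\le K .
\]
So Lemma~\ref{lem:conc} applies. With probability at least $1-e^{-\iota}$, for all $U\in\Ball^A$,
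\[
\Big|\sum_k\big(\Delta_k(U)-\E_k\Delta_k(U)\big)\Big|\le\frac\lambda{4\beta}\cdot2dH^2+\frac{4\beta}{\lambda}\cdot\frac\lambda{16}=\frac{3\beta}4 .
\]
The sum $\sum_k\Delta_k(U)$ telescopes. Also $F_{cU}=cF_U$ for $c\ge0$, and repeating an entry of $U$ does not change $F_U$. Thus every family $U$ of at most $A$ vectors in $\R^d$ satisfies
\begin{equation}\label{eq:key}
\Big|F_U(W^K)-F_U(0)-\sum_k\E_k\Delta_k(U)\Big|\le\beta\max_a\|u_a\| .
\end{equation}
Both \eqref{eq:cov} and \eqref{eq:key} hold with probability at least $1-2e^{-\iota}$. The rest of the proof is deterministic. Fix any $s\in\cS$.

\paragraph{Step 4: One action gives the left inequality}
Let $U$ consist of the single vector $\psi(s,a)$, so that $F_U(w)=\ip{\psi(s,a)}{w}$. By \eqref{eq:bias} and \eqref{eq:key},
\[
\D_{a\times\pi_{-i,h}}\big[r_{i,h}+\P_h\oV_{i,h+1}\big](s)=\frac1K\sum_kQ_k(s,a)\le\ip{\psi(s,a)}{W^K}+3\beta b(s).
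\]
Maximize over $a$. The left side lies in $[0,H-h+1]$, so the inequality survives clipping.

\paragraph{Step 5: All actions give the right inequality}
Let $U=(\psi(s,a))_{a\in\cA_i}$. By the definition of $\mu_i^k$, we have $g_U(W^{k-1})=\E_{a\sim\mu^k_i(\cdot|s)}\psi(s,a)$. Therefore
\begin{align*}
\max_a\ip{\psi(s,a)}{W^K}
&\overset{(i)}\le\sum_k\E_k\Delta_k(U)+(H\sqrt d+\beta)\,b(s)\\
&\overset{(ii)}\le\sum_k\ip{g_U(W^{k-1})}{\E_kz_k}+(2dH+H\sqrt d+\beta)\,b(s)\\
&\overset{(iii)}\le\frac1K\sum_k\E_{a\sim\mu^k_i(\cdot|s)}Q_k(s,a)+4\beta b(s)
\ =\ \D_{\pi_h}\big[r_{i,h}+\P_h\oV_{i,h+1}\big](s)+4\beta b(s).
\end{align*}
Here (i) uses Lemma~\ref{lem:smooth}(a) and \eqref{eq:key}, (ii) uses Lemma~\ref{lem:smooth}(c) and \eqref{eq:moments}, and (iii) uses \eqref{eq:bias} and $3dH\le\beta$. Add $3\beta b(s)$ to both sides. The right side is nonnegative, so the inequality survives clipping, and
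\[
\oV_{i,h}(s)\le\D_{\pi_h}\big[r_{i,h}+\P_h\oV_{i,h+1}\big](s)+7\beta b(s).
\]
Finally, $\oL\preceq2\Lambda$ gives $7b(s)\le7\sqrt2\,G^t_{i,h}(s)\le10\,G^t_{i,h}(s)$. \qed

\end{document}
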